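# Fully-Heterogeneous Containment Control Without the Regulator Equations: An Exact Solvability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the fully-heterogeneous containment control problem (FHCCP) can be solved with bounded signals, for stabilizable linear followers, labeled marginally stable leaders, and a fixed directed graph. The problem is solvable if and only if every follower is reachable from a leader and satisfies a mean-value inequality, called the regulator inequality. One fully distributed state-feedback protocol, which solves convex programs of growing size, succeeds whenever any distributed protocol does. Its error is $O(1/t)$, and its ultimate state and input amplitude is the smallest possible. Linear protocols are shown to exist exactly when each follower can solve the regulator equations for one leader that reaches it. Nonlinear protocols do strictly more. Any $m$ leaders with rationally independent nonzero frequencies can contain every single-output follower that they reach, provided that its transfer function is nonzero and its order is at most $2^m$. Moreover, for each output dimension $Q\ge2$, there is an open set of systems, each with one single-input follower and $Q+1$ leaders, on which containment is achieved exponentially although no linear protocol exists.

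**Index Terms:** Containment control, cooperative output regulation, heterogeneous leaders, under-actuated systems.

## I. Introduction

In the containment control problem, the followers of a multi-agent system (MAS) must approach the convex hull of several leaders by using local information [2]–[4]. For non-identical followers and identical leaders, the usual tool is output regulation [7]–[9]. Its basic hypothesis is that the regulator equations of Francis [5] are solvable. An internal model is known to be necessary for linear output synchronization [6], and regulator equations are likewise regarded as necessary for output containment [9].

Mazouchi, Tatari, Kiumarsi, and Modares [1] gave a fully distributed solution to the FHCCP, in which the leaders are non-identical as well. Each follower reconstructs its part of the graph, computes constant convex weights, and tracks the corresponding combination of the leaders. Their main result [1, Theorem 2] requires the regulator equations to be solvable for every follower and every leader that reaches it. The data-driven design in [10] frees the weights from the graph, but keeps them constant and still assumes regulator equations for all leaders. The recent protocol in [11] needs no leader model, but is restricted to square minimum-phase followers and leaves a residual error.

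For a follower with fewer inputs than outputs, the regulator equations generically have no solution. In that case, [12] minimizes the error with respect to a prescribed reference, while [13] studies regulation under convex constraints, again with a prescribed reference. Containment, however, prescribes no reference. The convex weights may vary with the leaders' states. To the best of our knowledge, it has not been determined what this freedom allows. This paper answers that question as follows.

1. Theorem 1 replaces the sufficient condition of [1, Theorem 2] by a necessary and sufficient one, and gives a protocol that works whenever this condition holds. Follower labels, graph reconstruction, and the rank condition on the output matrices in [1] are not needed.
2. Theorem 2 shows that regulator equations, for one leader per follower, characterize what linear protocols can do, including time-varying ones.
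3. Theorems 3 and 4 give explicit classes, of single-output and of under-actuated followers, that can be contained for all initial conditions. Both classes include followers that cannot track any one of their leaders. In the under-actuated case, such systems fill an open set (Corollary 1).

As in [1], each follower knows its own model and state, and the leaders share their models and states with their neighbors. The objective is the containment problem itself [1, Problem 1], rather than tracking with the particular weights used in [1].

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\jmath=\sqrt{-1}$, and $\otimes$ is the Kronecker product. The symbols $Co$, $dist$, $col$, and $adj$ denote the convex hull, the distance to a set, vertical stacking, and the adjugate. The simplex is the set of nonnegative vectors whose entries sum to one. The mean value of a signal is $M[f]=\lim_{T\to\infty}\frac1T\int_0^Tf(t)\,dt$.

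## II. Preliminaries

Let $\mathcal G$ be a fixed directed graph on the followers $\mathcal F=\{1,\dots,n\}$ and the leaders $\mathcal R=\{n+1,\dots,n+m\}$. The weight $a_{ij}$ is positive if agent $i$ receives information from agent $j$, and is zero otherwise. Leaders receive no information. Let $\mathcal N_i=\{j:a_{ij}>0\}$. Let $\mathcal R_i$ be the set of *influential leaders* of follower $i$, that is, those with a directed path to it, and let $\mathcal F_k=\{i\in\mathcal F:k\in\mathcal R_i\}$.

**Assumption 1.** $\mathcal R_i\neq\emptyset$ for all $i\in\mathcal F$.

**Assumption 2.** The leaders have distinct labels. Each leader sends its label, model, and state along its outgoing edges.

**Lemma 1.** [4] Under Assumption 1, the block of the Laplacian matrix indexed by the followers has all its eigenvalues in the open right half-plane.

A *trigonometric polynomial* is a real-valued finite sum $\sum_\sigma\hat f_\sigma e^{\jmath\sigma t}$, with arbitrary real frequencies $\sigma$. Given finitely many frequencies, let $\nu=(\nu_1,\dots,\nu_r)$ be a basis of the additive group that they generate. Trigonometric polynomials with frequencies in this group are the functions $f(\nu t)$, where $f$ is a trigonometric polynomial on the torus $\mathbb T^r$. By the Kronecker–Weyl theorem, the orbit $\{\nu t\}$ is dense in $\mathbb T^r$, and

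$$M[f(\nu t)]=\int_{\mathbb T^r}f(\theta)\,d\theta\tag{1}$$

for every continuous $f$, where $d\theta$ is the uniform probability measure.

## III. Fully-Heterogeneous Containment Control Problem: A Dual Formulation

The followers and the leaders are described by

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i\in\mathcal F,\tag{2}$$

$$\dot\omega_k=S_k\omega_k,\qquad y_k=D_k\omega_k,\qquad k\in\mathcal R,\tag{3}$$

where $x_i\in\mathbb R^{N_i}$, $u_i\in\mathbb R^{P_i}$, $\omega_k\in\mathbb R^{q_k}$, and all outputs lie in $\mathbb R^Q$.

**Assumption 3.** Each pair $(A_i,B_i)$ is stabilizable.

**Assumption 4.** Each $S_k$ is skew-symmetric, and $D_k\ne0$.

**Remark 1.** Assumption 4 is only a normalization of marginal stability. A marginally stable matrix is similar to a block-diagonal matrix with a skew-symmetric block and a Hurwitz block. Discarding the latter changes $y_k$ by an exponentially decaying term. If the remaining output of some leader is zero, then the hull approaches the origin in distance, and stabilizing every follower achieves containment.

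We call a protocol *distributed* if $(x_i,u_i)$ does not depend on the initial states of the agents that have no directed path to follower $i$. The necessity results below hold for this whole class. In particular, they allow the design to use the graph and all the models.

**Problem 1.** Design a distributed protocol such that, for all initial conditions and all $i\in\mathcal F$, the signals $x_i$ and $u_i$ are bounded and

$$\lim_{t\to\infty}dist\big(y_i(t),Co(y_k(t),k\in\mathcal R)\big)=0 .$$

Boundedness is also a property of the closed loop in [1]. The regulator equations of follower $i$ and leader $k$ are

$$\Pi S_k=A_i\Pi+B_i\Gamma,\qquad C_i\Pi=D_k.\tag{4}$$

Assumption 5 of [1] amounts to the solvability of (4) for all $i\in\mathcal F$ and $k\in\mathcal R_i$. It will be replaced by the following notion. The index $i$ is dropped from $A_i,B_i,C_i$ when the follower is fixed.

**Definition 1.** Let $\mathcal R_i\ne\emptyset$. For initial states $w=(w_k)_{k\in\mathcal R_i}$, put $y_k(t)=D_ke^{S_kt}w_k$ and $H_w(t)=Co(y_k(t),k\in\mathcal R_i)$. The *regulator inequality* with constant $\rho\ge0$ holds at $w$ if

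$$M\Big[\min_{k\in\mathcal R_i}p^Ty_k\Big]\le\rho\,M\big[\|g\|\big],\qquad g=col\big(\dot\psi+A^T\psi-C^Tp,\;B^T\psi\big),\tag{5}$$

for all trigonometric polynomials $\psi:\mathbb R\to\mathbb R^{N_i}$ and $p:\mathbb R\to\mathbb R^Q$. The least such constant is denoted by $\rho_i(w)$, with $\rho_i(w)=\infty$ if there is none.

The next lemma gives the meaning of (5). A *trajectory* is a pair $(x,u)$ that satisfies $\dot x=Ax+Bu$.

**Lemma 2.** Let Assumption 4 hold, and fix $i$, $w$, and $\rho\ge0$.

(a) If a bounded trajectory satisfies $dist(Cx,H_w)\to0$ and $\limsup_{t\to\infty}\|col(x,u)\|\le\rho$, then (5) holds.

(b) If (5) holds, then for every $\delta>0$ there is a trigonometric polynomial trajectory with $\|col(x,u)\|\le\rho+\delta$ and $dist(Cx,H_w)\le\delta$ for all $t$.

**Proof.** Part (a). Differentiation gives $p^TCx=\frac{d}{dt}(\psi^Tx)-g^Tcol(x,u)$. Also, $\min_kp^Ty_k\le p^TCx+\|p\|\,dist(Cx,H_w)$. Averaging over $[0,T]$ and letting $T\to\infty$ yields (5).

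Part (b). Write $y_k(t)=Y_k(\nu t)$ on a torus $\mathbb T^r$. Put $H(\theta)=Co(Y_k(\theta),k\in\mathcal R_i)$ and $\partial=\nu\cdot\nabla$. In the Banach space of continuous pairs $(z,y):\mathbb T^r\to\mathbb R^{N_i+P_i}\times\mathbb R^Q$, define

$$V=\{(col(x,u),Cx):\ x,u\text{ trigonometric polynomials},\ \partial x=Ax+Bu\},$$

$$O=\{(z,y):\ \max\|z\|<\rho+\delta,\ \max dist(y,H)<\delta\}.$$

The set $V$ is a subspace, and $O$ is nonempty, open, and convex. It suffices to show that they meet. If they do not, the Hahn–Banach theorem gives a continuous linear functional $\Lambda$ that is zero on $V$ and positive on $O$.

Choose a Fejér kernel $F$ such that $\int F(\theta')\max_k\|Y_k(\theta-\theta')-Y_k(\theta)\|\,d\theta'<\delta$ for all $\theta$. Convolution with $F$ involves only finitely many Fourier coefficients. Hence there are trigonometric polynomials $g$ and $p$ such that

$$\Lambda(F*z,F*y)=\int(g^Tz+p^Ty)\,d\theta\tag{6}$$

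for all bounded measurable $z,y$. If $\|z\|\le\rho$ and $y(\theta)\in H(\theta)$ everywhere, then $(F*z,F*y)\in O$, so (6) is positive. Take $z=-\rho g/\|g\|$, with $z=0$ where $g=0$. Take $y(\theta)$ to be the first $Y_k(\theta)$ that minimizes $p^TY_k$. This gives

$$\int\min_kp^TY_k\,d\theta>\rho\int\|g\|\,d\theta.\tag{7}$$

Since $V$ is invariant under convolution with $F$, (6) vanishes on $V$. Write $g=col(g_1,g_2)$. At each frequency $\sigma$, the coefficient vector $col(\hat g_1+C^T\hat p,\hat g_2)$ is therefore orthogonal to the kernel of $[A-\jmath\sigma I,\;B]$. It thus equals $col((A^T+\jmath\sigma I)\hat\psi,B^T\hat\psi)$ for some $\hat\psi$. Summing over the frequencies and taking real parts shows that $g$ has the form in (5). By (1), inequality (7) then contradicts (5). $\square$

**Remark 2.** If (4) is solvable for one $k\in\mathcal R_i$, then $(\Pi\omega_k,\Gamma\omega_k)$ is a trajectory with output $y_k$. Lemma 2(a) gives $\rho_i(w)<\infty$ for all $w$. Thus the regulator inequality holds for every system covered by [1, Theorem 2].

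## IV. A Distributed Algorithm and Observer for the Influential Leaders

The components in this section are not new. Algorithm 1 is the set-union procedure of [1], applied to the leaders' models. The observer is that of [14], run once for each leader as in [1].

**Algorithm 1.** Distributed collection of the leaders' models.

1. Initialize $\mathcal I_i=\{(k,S_k,D_k):k\in\mathcal N_i\cap\mathcal R\}$.
2. In each round, replace $\mathcal I_i$ by its union with the sets $\mathcal I_j$, $j\in\mathcal N_i\cap\mathcal F$.

After $l$ rounds, $\mathcal I_i$ lists the leaders within distance $l+1$ of follower $i$. After $n-1$ rounds, it therefore lists exactly $\mathcal R_i$. For each listed leader, follower $i$ runs

$$\dot\eta_i^k=S_k\eta_i^k+\beta\sum_{j\in\mathcal N_i\cap\mathcal F_k}a_{ij}(\eta_j^k-\eta_i^k)+\beta a_{ik}(\omega_k-\eta_i^k).\tag{8}$$

The sum is over the neighbors that transmit an estimate labeled $k$. Termination of Algorithm 1 need not be detected. A follower can add an observer whenever it learns of a leader, and this affects only a finite initial interval.

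**Lemma 3.** Under Assumptions 2 and 4, for any $\beta>0$, one has $\eta_i^k-\omega_k\to0$ exponentially for all $i\in\mathcal F$ and $k\in\mathcal R_i$.

**Proof.** Let $L_k$ be the follower block of the Laplacian of the subgraph induced by $\mathcal F_k\cup\{k\}$. The stacked errors have system matrix $I\otimes S_k-\beta L_k\otimes I$. The eigenvalues of $S_k$ are imaginary, and Lemma 1 applies to $L_k$. Hence this matrix is Hurwitz. $\square$

## V. Distributed Solution to the Containment Control Problem with Heterogeneous Leaders

Each follower plans its reference over a future window, as in predictive approaches to regulation [15]. Here the convex weights and the initial state of the plan are decision variables, and successive plans are blended slowly.

**Algorithm 2.** Local construction of the reference of follower $i$.

1. At time $t_l=2^l$, $l=0,1,\dots$, set $h=t_l^{-2}$ and $\tau_s=t_l+sh$ for $s=0,\dots,3t_l^3$. Form the predictions $\hat y_k(t)=D_ke^{S_k(t-t_l)}\eta_i^k(t_l)$.
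2. Minimize $r+t_l\varepsilon$ over $r$, $\varepsilon$, vectors $\xi_s,\upsilon_s$, and vectors $\lambda_s$ in the simplex, subject to
$$\|col(\xi_s,\upsilon_s)\|\le r,\qquad\Big\|\frac{\xi_{s+1}-\xi_s}{h}-A\xi_s-B\upsilon_s\Big\|\le\varepsilon,\qquad\Big\|C\xi_s-\sum_k\lambda_{sk}\hat y_k(\tau_s)\Big\|\le\varepsilon.\tag{9}$$
The second constraint is imposed for $s<3t_l^3$.
3. On $[t_l,t_{l+2}]$, let $x^l$ interpolate the $\xi_s$ linearly, and let $u^l=\upsilon_s$ on $[\tau_s,\tau_{s+1})$. If no leader is known yet, take $(x^l,u^l)=0$.
4. On $[t_{l+1},t_{l+2})$, put $\alpha=t/t_{l+1}-1$ and
$$(x_i^r,u_i^r)=(1-\alpha)(x^l,u^l)+\alpha(x^{l+1},u^{l+1}).$$
On $[0,2)$, put $(x_i^r,u_i^r)=0$.

Step 2 is a second-order cone program. It is feasible and has compact sublevel sets, so a minimizer exists. Any fixed rule may be used to select one. With $A_i+B_iK_i$ Hurwitz, the control law is

$$u_i=u_i^r+K_i(x_i-x_i^r).\tag{10}$$

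This protocol is causal and uses no global information about the graph.

**Theorem 1.** Consider the MAS (2)–(3) under Assumptions 2–4. The following statements are equivalent.

1. Problem 1 is solvable.
2. Assumption 1 holds, and $\rho_i(w)<\infty$ for all $i\in\mathcal F$ and all $w$.
3. The control law (10), with Algorithms 1–2 and the observer (8), solves Problem 1 for any $\beta>0$.

Moreover, at each initial condition with $\rho_i(w)<\infty$, this protocol gives

$$dist(y_i(t),H_w(t))=O(1/t),\qquad\limsup_{t\to\infty}\|col(x_i,u_i)\|=\rho_i(w).\tag{11}$$

No solution of Problem 1 has a smaller value of this upper limit at any initial condition.

**Proof.** Clearly 3 implies 1. The rest of the proof has two parts.

Part (1): necessity. Let a protocol solve Problem 1. Fix $i$, and fix all initial states except those of the leaders outside $\mathcal R_i$. This determines $(x_i,u_i)$. We claim that

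$$\mathcal R_i\ne\emptyset\qquad\text{and}\qquad dist(y_i,H_w)\to0.\tag{12}$$

Every sequence of times tending to infinity has a subsequence along which $y_i\to\bar y$ and $e^{S_kt}\to O_k$ for all $k\in\mathcal R$, with $O_k$ orthogonal. Let $\bar H=Co(D_kO_kw_k,k\in\mathcal R_i)$, which may be empty. The initial states of the other leaders are free. Hence

$$\bar y\in Co\big(\bar H\cup\{z_k:k\notin\mathcal R_i\}\big)\quad\text{for all choices of }z_k\in\operatorname{Im}D_k.\tag{13}$$

Suppose that $\bar y\notin\bar H$. The vectors $v$ with $v^T\bar y>v^Ty$ for all $y\in\bar H$ form a nonempty open set. Since every $D_k$ is nonzero, one such $v$ satisfies $D_k^Tv\ne0$ for all $k$. Choosing each $z_k$ with $v^Tz_k<v^T\bar y$ contradicts (13). Thus $\bar y\in\bar H$, which proves (12).

Lemma 2(a) now gives $\rho_i(w)\le\limsup\|col(x_i,u_i)\|<\infty$. This proves that 1 implies 2, and also proves the last assertion.

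Part (2): sufficiency. Let $\rho=\rho_i(w)<\infty$, and let $l$ be large. Below, $c$ denotes constants that may depend on the initial conditions but not on $l$. By Lemma 3 and the orthogonality of $e^{S_kt}$, one has $\|\hat y_k-y_k\|\le ch$ on the whole window.

Apply Lemma 2(b) with $\delta=h$ to obtain a trajectory $(x,u)$. It satisfies $\|\dot x\|\le c$. Let $\xi_s=x(\tau_s)$, and let $\bar x_s$ and $\upsilon_s$ be the averages of $x$ and $u$ over $[\tau_s,\tau_s+h]$. Then

$$\frac{\xi_{s+1}-\xi_s}{h}=A\bar x_s+B\upsilon_s,\qquad\|col(\bar x_s,\upsilon_s)\|\le\rho+h,\qquad\|\xi_s-\bar x_s\|\le ch .$$

With suitable $\lambda_s$, these points satisfy (9) with $r=\rho+ch$ and $\varepsilon=ch$. The optimal value is therefore at most $\rho+c/t_l$. Consequently, every minimizer has $r\le\rho+c/t_l$ and $\varepsilon\le c/t_l$.

By (9), the slopes of $x^l$ are bounded by $c$, and so are the derivatives of the $y_k$. Interpolation thus adds errors of at most $ch$. On its window, the plan satisfies

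$$\|col(x^l,u^l)\|\le\rho+\frac c{t_l},\qquad\|\dot x^l-Ax^l-Bu^l\|\le\frac c{t_l},\qquad dist(Cx^l,H_w)\le\frac c{t_l}.$$

These bounds are preserved by convex combinations. The reference $x_i^r$ is continuous for $t\ge2$, and its derivative contains the one extra term $(x^{l+1}-x^l)/t_{l+1}=O(1/t)$. Hence $(x_i^r,u_i^r)$ obeys the same three bounds, with $c/t$ in place of $c/t_l$.

Under (10), the error $\tilde x=x_i-x_i^r$ satisfies $\dot{\tilde x}=(A+BK_i)\tilde x+O(1/t)$, so $\tilde x=O(1/t)$. This gives boundedness, the first statement in (11), and $\limsup\|col(x_i,u_i)\|\le\rho$. Equality follows from Lemma 2(a). Thus 2 implies 3. $\square$

**Remark 3.** The generality of Theorem 1 has a cost. The programs (9) grow with $l$, the guaranteed rate is not exponential, and (5) is in general an infinite-dimensional test. The next section gives simpler criteria, and static laws with exponential convergence, under further hypotheses.

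## VI. Containment Without the Regulator Equations

This section shows that the condition of Theorem 1 is strictly weaker than the regulator equations. Throughout, let

$$G(s)=C\,adj(sI-A)\,B$$

be the numerator of the transfer matrix of follower $i$.

### A. Linear protocols

Call a protocol *linear* if, for some fixed initial states of the followers and controllers, each $(x_i(t),u_i(t))$ is a linear function of the leaders' initial states. This class includes all linear time-varying controllers. It also includes the protocol of [1], whose model estimates evolve independently of the leaders' states.

**Theorem 2.** Under Assumptions 1–4, a linear protocol solves Problem 1 if and only if, for each $i\in\mathcal F$, the equations (4) are solvable for at least one $k\in\mathcal R_i$.

**Proof.** Sufficiency. By Lemma 3, the law $u_i=\Gamma\eta_i^k+K_i(x_i-\Pi\eta_i^k)$ gives $x_i-\Pi\omega_k\to0$ exponentially.

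Necessity. Write $x_i=\sum_{k\in\mathcal R_i}X_k(t)\omega_k(t)$ and $u_i=\sum_{k\in\mathcal R_i}U_k(t)\omega_k(t)$. The matrices $X_k$ and $U_k$ are bounded, and

$$\dot X_k+X_kS_k=AX_k+BU_k.\tag{14}$$

Let $(E_k)_k$ be a limit point of $(CX_k(t))_k$ as $t\to\infty$. Passing to a subsequence along which the $e^{S_kt}$ converge, (12) gives $\sum_kE_kw_k\in Co(D_kw_k,k\in\mathcal R_i)$ for all $w$.

If only $w_k$ is nonzero, then $E_kw_k$ lies on the segment from $0$ to $D_kw_k$. So $E_k$ factors through $D_k$, and every nonzero vector of $\operatorname{Im}D_k$ is an eigenvector of the factor. Hence $E_k=\lambda_kD_k$ with $\lambda_k\in[0,1]$. Choosing $v$ and $w$ with $v^TD_kw_k=1$ for all $k$ shows that $\sum_k\lambda_k=1$.

Thus $(CX_k(t))_k$ approaches the compact convex set of tuples $(\lambda_kD_k)_k$ with $\lambda$ in the simplex. Along some sequence $T\to\infty$, the averages of $X_k$ and $U_k$ over $[0,T]$ converge to matrices $\Pi_k$ and $\Gamma_k$. Averaging (14) gives $\Pi_kS_k=A\Pi_k+B\Gamma_k$. Also, $C\Pi_k=\lambda_kD_k$ for some $\lambda$ in the simplex. Dividing by a positive $\lambda_k$ yields a solution of (4). $\square$

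### B. Right-invertible and single-output followers

Let $\mathcal Z$ be the space of trigonometric polynomials $p$ for which $g=0$ in (5) for some trigonometric polynomial $\psi$. If $\rho_i(w)<\infty$, then $M[\min_kp^Ty_k]\le0$ on $\mathcal Z$. For right-invertible followers, this test is finite-dimensional, and its strict form is sufficient.

**Lemma 4.** Let Assumption 4 hold, and let $\mathcal R_i\ne\emptyset$.

(a) A trigonometric polynomial $y$ with $M[p^Ty]=0$ for all $p\in\mathcal Z$ is the output of a trigonometric polynomial trajectory.

(b) The coefficients of each $p\in\mathcal Z$ satisfy $\hat p_\sigma^TG(-\jmath\sigma)=0$.

(c) Let $G$ have full row rank as a polynomial matrix. Then $\mathcal Z$ is finite-dimensional. If $M[\min_kp^Ty_k]<0$ for all nonzero $p\in\mathcal Z$, then $\rho_i(w)<\infty$.

**Proof.** At frequency $\sigma$, the equation $g=0$ reads $(A^T+\jmath\sigma I)\hat\psi=C^T\hat p$, $B^T\hat\psi=0$. Part (a) is therefore the Fredholm alternative for $(A-\jmath\sigma I)\hat x+B\hat u=0$, $C\hat x=\hat y$. For (b), transpose the first equation and multiply it on the right by $adj(-\jmath\sigma I-A)B$.

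For (c), $G$ loses rank at only finitely many points, so $\mathcal Z$ is finite-dimensional by (b). Consider the linear functionals $p\mapsto M[p^T\sum_k\lambda_ky_k]$ on $\mathcal Z$, where $\lambda$ ranges over the trigonometric polynomials with values in the simplex. They form a convex set. If this set does not contain zero, then some nonzero $p\in\mathcal Z$ makes all of them nonnegative.

For this $p$ and $\kappa>0$, take weights $\lambda_k$ proportional to $\exp(-\kappa p^Ty_k)$. They are continuous functions on a torus, so their Fejér means approximate them uniformly within the simplex. Letting $\kappa\to\infty$ gives $M[\min_kp^Ty_k]\ge0$, a contradiction. Hence some $y=\sum_k\lambda_ky_k$ satisfies the hypothesis of (a), and Lemma 2(a) applies. $\square$

We say that the leaders in $\mathcal R_i$ have *independent frequencies* if their matrices $S_k$ are nonsingular and all their positive frequencies, listed together with multiplicity, are linearly independent over $\mathbb Q$.

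**Theorem 3.** Let Assumptions 1–4 hold, with $Q=1$ and $G\not\equiv0$. Suppose that the $m_i=|\mathcal R_i|$ influential leaders of follower $i$ have independent frequencies. Let $\Sigma=\{\sigma>0:G(\jmath\sigma)=0\}$. Then $\rho_i(w)<\infty$ for all $w$ in each of the following cases.

1. $|\Sigma|<2^{m_i-1}$. This holds whenever $N_i\le2^{m_i}$.
2. $m_i\ge3$, and every element of $\Sigma$ is a frequency of an influential leader.

**Proof.** Since $\deg G\le N_i-1$, one has $2|\Sigma|<N_i$. This gives the second sentence of case 1. If some $y_k$ is identically zero, the zero trajectory lies in the hull. Assume that none is.

Take the positive frequencies of the leaders as the basis $\nu$, and write $y_k=Y_k(\nu t)$. Each $Y_k$ depends only on the phases of leader $k$. It changes sign when $\pi$ is added to all of these phases. For a set $T\subset\mathcal R_i$ of odd cardinality, define the continuous function

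$$f_T=\Big(\min_{k\in T}|Y_k|\Big)\prod_{k\in T}\operatorname{sgn}Y_k .$$

This is the min-sum rule of iterative decoding [16]. If the $Y_k$, $k\in T$, have a common sign, or if one of them is zero, then $f_T$ equals one of them. Otherwise, $f_T$ lies between a negative one and a positive one. Hence $f_T(\nu t)\in H_w(t)$ for all $t$.

A frequency $\sigma$ in the group generated by $\nu$ has unique integer coordinates. Let $T(\sigma)$ be the set of leaders whose coordinates have an odd sum. Then $T(-\sigma)=T(\sigma)$ and $T(0)=\emptyset$. The phase shift of leader $k$ changes the sign of $f_T$ if $k\in T$, and leaves $f_T$ unchanged otherwise. By (1), the Fourier coefficient of $f_T(\nu t)$ at $\sigma$ therefore vanishes unless $T(\sigma)=T$. It also vanishes at frequencies outside the group, by uniform approximation of $f_T$.

There are $2^{m_i-1}$ odd subsets of $\mathcal R_i$. In case 1, choose one that is not of the form $T(\sigma)$ with $\sigma\in\Sigma$. In case 2, all these sets $T(\sigma)$ are singletons, so choose any $T$ with three elements. By Lemma 4(b),

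$$M[p\,f_T(\nu t)]=0\qquad\text{for all }p\in\mathcal Z.\tag{15}$$

If $|T|=1$, then $f_T(\nu t)$ is a trigonometric polynomial, and Lemmas 4(a) and 2(a) finish the proof.

Let $|T|\ge3$. At some point of the torus, three of the $Y_k$, $k\in T$, are respectively positive, negative, and zero. There, $f_T=0$ is interior to the hull. By density of the orbit, $f_T(\nu t)$ is interior to $H_w(t)$ on some time interval. A nonzero $p\in\mathcal Z$ does not vanish identically on that interval. Hence $pf_T-\min_kpy_k$ is nonnegative and not identically zero. It is the restriction of a continuous function on a torus to a dense orbit, so its mean is positive by (1). Now (15) gives $M[\min_kpy_k]<0$, and Lemma 4(c) applies. $\square$

**Remark 4.** Consider $m$ harmonic leaders with independent frequencies. A follower of order $2m+1$ can have a zero at each of these frequencies, and then no linear protocol exists by Theorem 2. In contrast, (10) succeeds for every single-output follower with $G\not\equiv0$ and order at most $2^m$ that is reached by all $m$ leaders.

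### C. Under-actuated followers

When $P_i<Q$, the solvability of (4) is generically destroyed by small perturbations of the model. We now give conditions under which containment survives such perturbations.

Fix follower $i$ and $Q+1$ of its influential leaders, renumbered $1,\dots,Q+1$. Let $\vartheta=(A,B,C,(S_k,D_k)_k)$ denote their data, with the $S_k$ ranging over the skew-symmetric matrices. For unit vectors $v_k\in\mathbb R^{q_k}$ and a vector $b$ in the simplex, define

$$Y=\begin{bmatrix}D_1v_1&\cdots&D_{Q+1}v_{Q+1}\\ b_1&\cdots&b_{Q+1}\end{bmatrix},\qquad\Delta=\det Y .$$

**Assumption 5.** The nominal data $\vartheta^0$ satisfy the following conditions for some integer $d\ge1$.

(a) The equations (4) are solvable for $k=1,\dots,Q+1$.

(b) Along every solution of $\dot v_k=S_kv_k$, $\dot b=0$, with unit $v_k$ and $b$ in the simplex, each zero of $\Delta$ has multiplicity at most $d$.

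(c) No nonzero polynomial row vector $r(s)$ of degree less than $d$ satisfies $r(s)G(s)\equiv0$.

Condition (b) limits the order to which the hull can collapse. Condition (c) says that the follower can assign its output and the first $d-1$ derivatives of that output at a given instant. The relevant equation will be solved through this freedom, in the spirit of the treatment of under-determined differential operators in [18].

Let $\mathcal X$ be the analytic manifold of points $(v,b,\vartheta)$ with $\|v_k\|=1$ and $\sum_kb_k=1$. Let $\partial$ be differentiation along $\dot v_k=S_kv_k$, $\dot b=0$, $\dot\vartheta=0$. Let $\Omega\subset\mathcal X$ be the compact set on which $b\ge0$ and $\vartheta=\vartheta^0$.

We use the real-analytic Weierstrass division theorem [17]. If $\Delta(t,a)$ is analytic near $(0,0)$ and $\Delta(t,0)$ has a zero of order $d'$ at $t=0$, then every analytic germ $f$ is uniquely of the form $\Delta f_1+\operatorname{rem}f$. Here $f_1$ is analytic, and $\operatorname{rem}f$ is a polynomial in $t$ of degree less than $d'$ with coefficients analytic in $a$.

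**Lemma 5.** Under Assumption 5(b)–(c), for each analytic $f:\mathcal X\to\mathbb R^Q$, there are smooth functions $\xi$ and $\zeta$ on a neighborhood of $\Omega$ such that

$$G(\partial)\xi-f=\Delta\zeta.\tag{16}$$

**Proof.** Part (1): local solution. Let $o\in\Omega$ be a zero of $\Delta$, of multiplicity $d'\le d$ along the flow. The vector field is nonzero at $o$, because $\Delta$ is not constant on the orbit of $o$. Choose analytic coordinates $(t,a)$ centered at $o$ in which $\partial=\partial/\partial t$. The coefficients of $G$ then depend only on $a$.

At $a=0$, the remainder of a function is its Taylor polynomial of degree less than $d'$. Consider the linear map that sends a vector polynomial $\xi(t)$ to the remainder of $G(\partial)\xi$ at $a=0$. This map is onto $\mathbb R^{Qd'}$. Otherwise, some row vectors $r_l$, not all zero, would satisfy $\sum_{l<d'}r_l(\partial^lG(\partial)\xi)(0)=0$ for all $\xi$. This means $(\sum_lr_ls^l)G(s)\equiv0$, contrary to (c).

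Choose polynomials $\xi^1,\dots,\xi^{Qd'}$ whose images form a basis. The remainders of the $G(\partial)\xi^l$ still form a basis for small $a$. Hence $\operatorname{rem}f=\sum_lc_l(a)\operatorname{rem}(G(\partial)\xi^l)$ with analytic $c_l$. The function $\xi_o=\sum_lc_l(a)\xi^l(t)$ thus satisfies $G(\partial)\xi_o-f=\Delta\zeta_o$ near $o$, with $\zeta_o$ analytic.

Part (2): gluing. Choose a closed box $|t|\le2\tau$, $\|a\|\le\delta$ in this neighborhood such that $\Delta\ne0$ on its part $\tau\le|t|\le2\tau$. This is possible because $t=0$ is an isolated zero of $\Delta(t,0)$. Let $\phi_o=\chi_1(t)\chi_2(a)\ge0$ be smooth and supported inside the box, with $\chi_1=1$ on $[-\tau,\tau]$ and $\chi_2(0)=1$. Then $\partial\phi_o=0$ near the set $Z=\{\Delta=0\}$.

Finitely many of the sets $\{\phi_o>0\}$ cover $Z\cap\Omega$. Let $\Phi$ be the sum of the corresponding $\phi_o$, and choose $c>0$ with $\Phi>c$ on $Z\cap\Omega$. Let $\varphi$ be a smooth function on $\mathbb R$ with $\varphi(x)=1/x$ for $x\ge c$. The functions $\tilde\phi_o=\phi_o\varphi(\Phi)$ satisfy $\sum_o\tilde\phi_o=1$ and $\partial\tilde\phi_o=0$ on an open set $W\supset Z\cap\Omega$.

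Put $\xi=\sum_o\tilde\phi_o\xi_o$. On $W$, one has $G(\partial)\xi-f=\Delta\sum_o\tilde\phi_o\zeta_o$. Therefore $\zeta=(G(\partial)\xi-f)/\Delta$ extends smoothly to $W\cup\{\Delta\ne0\}$, which is a neighborhood of $\Omega$. $\square$

**Theorem 4.** Let Assumptions 2–5 hold at $\vartheta^0$, and let $K$ make $A+BK$ Hurwitz there. Then $\vartheta^0$ has a neighborhood with the following property. For each $\vartheta$ in it, there are globally Lipschitz maps $\pi$ and $\gamma$ such that

$$u_i=\gamma(\eta_i)+K\big(x_i-\pi(\eta_i)\big),\qquad\eta_i=col(\eta_i^1,\dots,\eta_i^{Q+1}),\tag{17}$$

together with (8), keeps $x_i$ and $u_i$ bounded and drives $y_i$ exponentially to the convex hull of these leaders, from all initial conditions.

**Proof.** Part (1): a nearby linear solution. Let $(\Pi_k^0,\Gamma_k^0)$ solve (4) at $\vartheta^0$, and put $F_k=\Gamma_k^0-K\Pi_k^0$. For $\vartheta$ near $\vartheta^0$, the matrix $A+BK$ is Hurwitz. So the Sylvester equation $\Pi_kS_k=(A+BK)\Pi_k+BF_k$ has a unique solution, which is continuous in $\vartheta$. With $\Gamma_k=K\Pi_k+F_k$, the first equation in (4) holds. The error in the second equation gives

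$$e=\sum_k(D_k-C\Pi_k)v_k .$$

This is a linear combination of finitely many fixed analytic functions of $v$. Its coefficients depend only on $\vartheta$ and tend to zero as $\vartheta\to\vartheta^0$. Apply Lemma 5 to each of these functions and combine the solutions. For every $\vartheta$ near $\vartheta^0$, we obtain $\xi$ and $\zeta$ with $G(\partial)\xi-e=\Delta\zeta$. They are smooth in $(v,b)$ near the compact set of unit vectors $v_k$ and simplex vectors $b$. On this set, $\zeta\to0$ uniformly as $\vartheta\to\vartheta^0$.

Part (2): absorbing the error in the weights. Define

$$X=\sum_k\Pi_kv_k+adj(\partial I-A)B\,\xi,\qquad U=\sum_k\Gamma_kv_k+\det(\partial I-A)\,\xi .$$

Since $(sI-A)\,adj(sI-A)=\det(sI-A)I$, one has $\partial X=AX+BU$. Also, $CX=\sum_kD_kv_k+\Delta\zeta$. Put $\mu=adj(Y)\,col(\zeta,0)$, so that $Y\mu=col(\Delta\zeta,0)$. Then

$$CX=\sum_k(1+\mu_k)D_kv_k,\qquad\sum_kb_k\mu_k=0.\tag{18}$$

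Shrink the neighborhood of $\vartheta^0$ so that $|\mu_k|\le1$ for all $k$, $v$, and $b$.

Part (3): arbitrary amplitudes. If all $w_k$ are nonzero, set

$$h=\Big(\sum_k\|w_k\|^{-1}\Big)^{-1},\quad v_k=\frac{w_k}{\|w_k\|},\quad b_k=\frac h{\|w_k\|},\quad(\pi,\gamma)(w)=h\,(X,U)(v,b).$$

If some $w_k=0$, set $(\pi,\gamma)(w)=0$. The quantities $h$ and $b$ are constant along (3), so $(\pi(\omega),\gamma(\omega))$ is a trajectory. Since $hv_k=b_kw_k$, (18) gives

$$C\pi(w)=\sum_kb_k(1+\mu_k)D_kw_k ,$$

which is a convex combination of the leaders' outputs. If some $w_k=0$, then $C\pi(w)=0$ is in the hull as well.

Where all $w_k\ne0$, one has $h\le\min_k\|w_k\|$. The gradient of $h$ is bounded, and the derivatives of $v$ and $b$ are $O(1/\min_k\|w_k\|)$. So $\pi$ and $\gamma$ have bounded derivatives there. They are continuous everywhere, and the remaining set is a finite union of subspaces on which they vanish. Hence they are globally Lipschitz.

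Finally, under (17), the error $\tilde x=x_i-\pi(\omega)$ satisfies

$$\dot{\tilde x}=(A+BK)\tilde x+B\big(\gamma(\eta_i)-\gamma(\omega)\big)-BK\big(\pi(\eta_i)-\pi(\omega)\big).$$

The forcing term decays exponentially by Lemma 3, and therefore so does $\tilde x$. $\square$

The maps in (17) depend on the actual data $\vartheta$. Theorem 4 thus asserts that solvability is stable under perturbation. It does not assert that one controller tolerates model uncertainty.

**Corollary 1.** For every $Q\ge2$, there is a nonempty open set of data, with one single-input follower and $Q+1$ second-order influential leaders, on which (17) achieves exponential containment while (4) is unsolvable for every leader. On this set, Problem 1 is solvable, but not by a linear protocol.

**Proof.** Let $S_k=\sigma_k\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ with rationally independent $\sigma_k>0$. Each $S_k$ has the eigenvector $c=col(1,\jmath)$ for the eigenvalue $\jmath\sigma_k$. Choose the $D_k$ so that any $Q$ of their first columns are linearly independent.

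Expansion along the last row gives $\Delta=\sum_k\pm b_k\det[D_lv_l]_{l\ne k}$. The $k$-th determinant is a nonzero function of $v$. It is independent of $v_k$ and odd in every other $v_l$. These determinants are therefore linearly independent, and $\Delta$ is a nonzero function of $v$ for every $b$ in the simplex. Every orbit is dense, so along it $\Delta$ is a nonzero sum of at most $(Q+1)2^Q$ exponentials. By the Vandermonde determinant, its zeros have multiplicity at most $d=(Q+1)2^Q-1$. This proves Assumption 5(b).

By interpolation, choose a real vector polynomial $G^0$ of degree less than $2(Q+1)$ with $G^0(\jmath\sigma_k)=D_kc$ for all $k$. Define the entries of $G$ by

$$G_j(s)=G_j^0(s)+s^{jd}\prod_k(s^2+\sigma_k^2),\qquad j=1,\dots,Q .$$

Let the follower be the controllable canonical realization of $G(s)/(s+1)^N$, with $N=\deg G+1$. Since $G(\jmath\sigma_k)=D_kc$, Assumption 5(a) holds. The polynomials $s^lG_j$, $0\le l<d$, have distinct degrees, so Assumption 5(c) holds. Theorem 4 now provides a neighborhood of these data, in which we may take $A$ to be Hurwitz.

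In that neighborhood, (4) implies that $D_kc$ is a complex multiple of $G(\jmath\sigma_k)$. Since $Q\ge2$, a $2\times2$ minor of $[D_kc,\;G(\jmath\sigma_k)]$ must then vanish. This minor is a nonzero polynomial in the data. Removing the zero sets of these $Q+1$ polynomials leaves a nonempty open set. The last assertion follows from Theorem 2. $\square$

## VII. Examples

The following examples are verified by hand. In both, one follower is reachable from three leaders.

**Example 1.** Take the three leaders in the simulation of [1], whose frequencies are $\sqrt2$, $\sqrt3$, and $2$, and keep only their first outputs. Let the follower be a minimal realization of

$$\frac{(s^2+2)(s^2+3)(s^2+4)}{(s+1)^7}.$$

It blocks all three frequencies, so (4) has no solution for any leader and no linear protocol exists. The frequencies are independent, and $7\le2^3$. By Theorems 1 and 3, the protocol (10) achieves containment from all initial conditions.

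Two leaders are not enough. Remove the third one, and take $y_1=\cos\sqrt2t$ and $y_2=\cos\sqrt3t$. Then $p=y_1+y_2$ belongs to $\mathcal Z$, and (1) gives

$$M[\min(py_1,py_2)]=\tfrac12M[(y_1+y_2)^2]-\tfrac12M\big[|y_1^2-y_2^2|\big]=\frac12-\frac2{\pi^2}>0 .$$

By Theorem 1, no protocol solves Problem 1. Hence the number three in case 2 of Theorem 3 cannot be lowered: the same calculation applies to the follower $(s^2+2)(s^2+3)/(s+1)^5$, whose zeros are exactly the frequencies of the two leaders.

**Example 2.** Let $Q=2$ and $D_k=I_2$. Let the leaders move counterclockwise on circles centered at the origin, with angular speeds $\sigma_k=1,2,4$. Let the single-input follower be the controllable canonical realization of $G(s)/(s+1)^6$, where

$$G_1=s^5-29s^3+30s,\qquad G_2=9s^4-43s^2+8+\delta .$$

We check Assumption 5 at $\delta=0$, with $d=5$. One has

$$G_1-\jmath G_2=(s-\jmath)^3(s-2\jmath)(s-4\jmath).$$

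This polynomial has no root in common with its conjugate, so $G_1$ and $G_2$ are coprime, which gives (c). It vanishes at each $\jmath\sigma_k$, so $G(\jmath\sigma_k)$ is a nonzero multiple of $col(1,-\jmath)$, which gives (a). In terms of the leaders' phases $\phi_k$,

$$\Delta=b_1\sin(\phi_3-\phi_2)+b_2\sin(\phi_1-\phi_3)+b_3\sin(\phi_2-\phi_1).$$

The three terms have the distinct frequencies $2$, $3$, and $1$. So $\Delta$ is a nonzero sum of at most six exponentials, which gives (b).

For $\delta\ne0$, one has $(G_1-\jmath G_2)(\jmath\sigma_k)=-\jmath\delta\ne0$. Thus (4) fails for all three leaders, and neither [1, Theorem 2] nor any other linear design applies. Nevertheless, for all sufficiently small $|\delta|$, Theorem 4 gives exponential convergence to the moving triangle, for all radii and phases of the leaders.

## VIII. Conclusion

The FHCCP with bounded signals was characterized for stabilizable linear followers and labeled marginally stable leaders on a fixed directed graph. Reachability and the regulator inequality are necessary and sufficient, and a single distributed protocol succeeds whenever they hold. The regulator equations describe only what linear protocols can achieve. With state-dependent convex weights, followers that cannot track any one of their leaders can still be contained, and this occurs on open sets of under-actuated systems. A finite algebraic test for general under-actuated followers, and an estimate of the neighborhood in Theorem 4, remain open.
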